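# Undecidability of Minimal Forecast Horizons in Edit Distance Problems: Context-dependent Break Costs, and Affine Gaps with Finite-state Sources

Claude

*Autonomous unpublished manuscript*

When two strings are revealed gradually, one would like to carry out the first operation of an edit sequence as soon as no continuation can make it suboptimal. The prefixes seen so far then form a forecast horizon. Federgruen and Tzur (1995) detect minimal forecast horizons efficiently in a recursion with a single indicator of the future, and propose the modified edit distance problem as an application. We show that exact detection cannot be extended to this problem as a whole. For one fixed alphabet and cost structure, with metric substitution costs, linear gap length costs and context-dependent break costs of 0 or 1, it is *undecidable* whether two prefixes form a forecast horizon. For the same costs the question is PSPACE-complete if one string is known in full, and coNP-complete if a bound on both lengths is given in unary. It is also undecidable on four letters under ordinary affine gap costs, when the strings come from two suitably chosen regular languages. This holds for all positive integer cost parameters with a mismatch cost of at most twice the gap extension cost.

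(*Minimal Forecast Horizons; Edit Distance; Undecidability; Lower Bounds*)

## 1. Introduction

A forecast horizon is an amount of information which suffices to fix an optimal initial decision, whatever the rest of the data turn out to be. Federgruen and Tzur (1995) showed how to recognize the earliest such stage in any dynamic program whose difference functions depend on the future through a single indicator. If these functions have boundedly many roots, their algorithm GENFOR takes $O(n^2\log^* n)$ operations for $n$ stages. They also treat lot-sizing with backlogging, where two recursions of this type are coupled.

Their last example (§5.2) is the modified edit distance problem, in which every row and every column of a table is such a recursion. They suggest that minimal forecast horizons be used there to implement initial edits while a message is still arriving. They state no horizon theorem for the coupled table. In this paper we prove that no algorithm can detect these horizons in general.

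We first observe that for the usual edit distances, with unrestricted continuations, the question is degenerate: a horizon exists only if the first letters agree (Proposition 1). The framework of Federgruen and Tzur offers two ways to a richer theory. Gap costs may depend on the letters at which a string is broken, as in their equation (16). Or the future may be restricted by structural information, as in their Remark 1. Each leads to undecidability.

In §4 we construct fixed costs of the first kind for which the set of forecast horizons is $\Pi_1$-complete, i.e., complete for the complements of recursively enumerable sets (Theorem 1). The costs can be taken arbitrarily close to those of the insertion-deletion distance, though the alphabet is large. Every row and column has *constant* difference functions, the easiest case for GENFOR. The problem is PSPACE-complete when one string is known in full, and coNP-complete under a unary bound on the lengths. With unrestricted continuations, even late detection is impossible: a procedure which never announces a false horizon must miss some true horizons forever (Corollary 1).

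In §5 we use standard costs instead: $\mu$ for a mismatch and $G+\sigma k$ for a gap of length $k$. For all positive integers $G,\sigma,\mu$ with $\mu\le 2\sigma$, we construct two finite-state sources on four letters for which the problem is again $\Pi_1$-complete (Theorem 2). None of this contradicts the theorems of Federgruen and Tzur for a single recursion or for lot-sizing.

We refer to Chand et al. (2002) for a survey of forecast horizons. Dawande et al. (2007) compute them by integer programming when future demands are discrete. In the decoding of Markov models, initial decisions are fixed once all surviving paths have merged; see Šrámek et al. (2007). Narasimhan et al. (2006) and Garg and Pichkhadze (2019) give up exact optimality to limit the delay. We know of no earlier hardness result for forecast horizons in edit distance problems.

Our tools come from automata theory. Equivalence is undecidable for nondeterministic transducers (Griffiths 1968) and for min-plus automata (Krob 1994). There the reduction may design the machine, whereas an edit network has a prescribed shape and allows any substring to be skipped. Letting a nondeterministic choice locate an error in a purported computation is a classical device; see Meyer and Stockmeyer (1972). The shift problem of §3 is a variant of one proved undecidable by Endrullis et al. (2017, Theorem 2). Our contribution is to make optimal edit sequences carry out the test.

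## 2. Forecast Horizons in the Modified Edit Distance Problem

Let $X=X_1\cdots X_m$ and $Y=Y_1\cdots Y_n$ be nonempty strings over a finite alphabet $\Sigma$. Positions just outside a string hold a symbol $\bot\notin\Sigma$. The *edit network* has a node $(i,j)$ in every row $0\le i\le m$ and column $0\le j\le n$, and three kinds of arcs:

- a *substitution* from $(i-1,j-1)$ to $(i,j)$, of cost $s(X_i,Y_j)$, called a *match* if $X_i=Y_j$;
- a *deletion* from $(l,j)$ to $(k,j)$, $l<k$, of cost
$$f^1(X_l,X_{l+1})+f^2(X_k,X_{k+1})+g(k-l);\tag{1}$$
- an *insertion* from $(i,l)$ to $(i,k)$, whose cost is (1) with $Y$ in place of $X$.

Deletions and insertions are *gaps*. The *break costs* $f^1$ and $f^2$ are charged for opening and closing a gap. An *optimal path* is a shortest path from $(0,0)$ to $(m,n)$. This is the model of Galil and Giancarlo (1989) used by Federgruen and Tzur.

If $g$ is affine, the cost difference between two deletions (or two insertions) with a common endpoint does not depend on that endpoint. All row and column recursions then have constant difference functions, and an optimal path is found in $O(mn)$ time, as in Gotoh (1982).

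DEFINITION 1. Let $x,y$ be nonempty prefixes. An *initial edit* is an arc leaving $(0,0)$ in the network of $(x,y)$. It is *safe* if, for every admissible pair $(X,Y)=(xu,yv)$, some optimal path begins with it. The pair $(x,y)$ is a *forecast horizon* if it has a safe initial edit.

Unless we say otherwise, all $u,v\in\Sigma^*$ are admissible, including empty strings. Ties are treated as in Federgruen and Tzur (1995, §2.2): the sets of optimal first arcs must have a common element. A safe edit stays safe when the prefixes grow. If stage $j$ reveals the $j$th letter of each string, the *minimal* forecast horizon is the first stage at which the prefixes form a forecast horizon.

PROPOSITION 1. *Assume that $f^1=f^2=0$, that $g$ is positive, nondecreasing and subadditive, and that $s(a,a)=0<s(a,b)$ for $a\ne b$. Then $(x,y)$ is a forecast horizon if and only if $x_1=y_1$.*

PROOF. Sufficiency is a familiar exchange argument. Let $x_1=y_1$, and take an optimal path which begins with a gap, say a deletion. Merge consecutive deletions. If the next arc is a substitution, replace the two arcs by the substitution into $(1,1)$ and a deletion of the same length. If it is an insertion, begin with the substitution into $(1,1)$ and shorten both gaps by one letter. Neither exchange increases the cost.

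Now let $x_1\neq y_1$. For the pair $(x,yx)$, every path spends at least $g(|y|)$ on insertions. Inserting $y$ and then matching $x$ costs exactly this amount, so every optimal path begins with an insertion. For $(xy,y)$, every optimal path likewise begins with a deletion. □

## 3. A Shift Problem

Consider words $z$ over the alphabet $\{0,1\}^2$. A letter is a *source* if its first bit is 1 and a *target* if its second bit is 1. We construct a regular language $L$ of such words and an integer $K$.

DEFINITION 2. A *certificate* is a pair $(z,d)$, with $z\in L$ and $d$ a positive multiple of $K$, such that
$$z_h\text{ is a source}\ \Longrightarrow\ h+d\le |z|\ \text{ and }\ z_{h+d}\text{ is a target}.\tag{2}$$

Fix a nondeterministic Turing machine $\mathcal M$ with one semi-infinite tape. According to its first input symbol, it runs one of three programs: a recognizer for a complete recursively enumerable set, a polynomial-space algorithm for a PSPACE-complete set, or a nondeterministic polynomial-time algorithm for an NP-complete set.

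A *configuration* of width $N$ is a word of length $N$. It consists of a left delimiter, $N-3$ tape squares with the state written before the scanned square, and a right delimiter. An initial configuration holds the input $\xi$ followed by at least one blank. Number all symbols $1,\dots,K$.

A *cell* is a pair $(a,b)$ with upper symbol $a\in\{1,\dots,K\}$ and lower symbol $b\in\{0,\dots,K\}$. A *step* is a word of cells whose upper and lower tracks are configurations $c,c'$, where $c'$ equals $c$ or follows from it in one move. A *final step* has an accepting configuration above and zeros below. Since a move changes only symbols near the state, the steps form a regular language.

Encode the cell $(a,b)$ by $K$ letters, of which the $a$th is the only target and the $b$th is the only source. There is no source if $b=0$. Let $L$ consist of the encodings of all sequences made up of

1. a step $(c,c)$ with $c$ an initial configuration,
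2. any number of further steps, and
3. a final step.

No relation between different steps is imposed, so $L$ is regular. Every word of $L$ contains a source. Let $z^\xi$ encode the first step for input $\xi$ up to and including the first blank. Its length is linear in $|\xi|$.

LEMMA 1. *(a) If $(z,d)$ is a certificate and $z$ begins with $z^\xi$, then $\mathcal M$ accepts $\xi$.*

*(b) Suppose $\mathcal M$ accepts $\xi$ in $T$ moves on at most $N-3$ squares, where $N\ge|\xi|+4$. Then there is a certificate $(z,KN)$ in which $z$ begins with $z^\xi$, all steps have width $N$, and $|z|=KN(T+2)$.*

PROOF. (a) Write $d=KN$. By (2), a cell with lower symbol $b\ne0$ is followed, $N$ cells later, by a cell with upper symbol $b$. The lower track of each nonfinal step therefore reappears further along the upper track. Because of the delimiters, it is the entire upper track of a later step. Following these links from the first step, we obtain a computation on $\xi$ which ends in the final step.

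(b) If $c_0,\dots,c_T$ is the computation, encode $(c_0,c_0),(c_0,c_1),\dots,(c_{T-1},c_T)$ and the final step for $c_T$. □

## 4. Models with Context-dependent Break Costs

The string $X$ will spell a word $z$, and $Y$ a distance $d$. Both begin with the same letter $\alpha$. The only serious competitor to matching these two letters is a path which saves $Y_1$ for a later $\alpha$ in $X$, or vice versa. This competitor wins unless the path which matches at once can find a malformed string or a violation of (2).

### 4.1. The Cost Structure

Fix a deterministic automaton for $L$. Let $\Gamma$ be the set of pairs consisting of a letter of $\{0,1\}^2$ and a state. For a word $z$, let $\hat z\in\Gamma^*$ attach to each letter the state reached after reading it. Letters of $\Gamma$ are sources or targets according to their first component. The alphabet is
$$\Sigma=\Gamma\cup\{\alpha,\omega,\pi,\tau,\rho,\beta,\theta,\eta\}\cup\{\kappa_r:r\in\mathbb Z/K\mathbb Z\}.$$
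The intended strings are
$$X(z)=\alpha\,\pi\,\hat z\,\tau\,\alpha\,\omega,\qquad Y(d)=\alpha\,\rho\,\beta\,\kappa_1\cdots\kappa_{d-1}\,\theta\,\eta\,\omega .$$

The following ordered pairs of letters, and no others, are *legal*:

- $(\alpha,\pi)$ and $(\tau,\alpha)$;
- $(\pi,\gamma)$, if $\gamma\in\Gamma$ records a correct transition from the initial state;
- $(\gamma,\gamma')$, if $\gamma'$ records a correct transition from the state of $\gamma$;
- $(\gamma,\tau)$, if the state of $\gamma$ is accepting;
- $(\alpha,\rho)$, $(\rho,\beta)$, $(\beta,\kappa_1)$, all $(\kappa_r,\kappa_{r+1})$, $(\kappa_{K-1},\theta)$ and $(\theta,\eta)$.

Let $f^1(a,b)=1$ if $(a,b)$ is legal or $a=\bot$, and $f^1(a,b)=0$ otherwise. Let $f^2(\alpha,\omega)=1$, and $f^2=0$ elsewhere. Fix any integer $\sigma\ge4$ and set $g(k)=\sigma k$.

Finally let $s(a,a)=0$, and $s(a,b)=2\sigma+\bar s(a,b)$ for $a\ne b$. The function $\bar s$ is symmetric, and equals 5 on all pairs not covered by the following table.

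| $\bar s$ | $\rho$ | $\beta$ | $\kappa_r$ | $\theta$ |
|---|---|---|---|---|
| $\pi$ | $0$ | $5$ | $5$ | $5$ |
| $\gamma\in\Gamma$ | $-1$ | $0$ if a source, else $5$ | $0$ | $0$ if a target, else $-1$ |
| $\tau$ | $5$ | $5$ | $-1$ | $-1$ |

Since $2\sigma+5\le2(2\sigma-1)$, $s$ is a metric.

Subtracting $\sigma$ for each letter consumed changes all paths with given endpoints by the same amount. In the rest of this section we use these *reduced* costs. A match costs $-2\sigma$, any other substitution costs $\bar s$, and a gap costs only its break costs. An optimal path never uses a substitution of cost 5, since a deletion and an insertion together cost at most 4. We write
$$\varphi(i,j)=f^2(X_i,X_{i+1})+f^2(Y_j,Y_{j+1}),$$
and call the arc from $(0,0)$ to $(1,1)$ the *first match*.

### 4.2. Continuations Without a Certificate

In this subsection $X$ is any string beginning with $\alpha\pi$, and $Y$ is any string beginning with $\alpha\rho$. We call $X$ *certified* if it begins with $\alpha\pi\hat z\tau$ for some certificate $(z,d)$.

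LEMMA 2. *If $X$ is not certified, then every node $(i,j)$ with $i,j\ge2$ can be reached from $(1,1)$ at cost at most $1+\varphi(i,j)$.*

PROOF. From any node $(i',j')\le(i,j)$ we can finish with at most one deletion and one insertion, at cost at most $2+\varphi(i,j)$. Call the node an *exit* if $i'=i$, or $j'=j$, or one of the pairs $(X_{i'},X_{i'+1})$, $(Y_{j'},Y_{j'+1})$ is illegal. From an exit we can finish at cost at most $1+\varphi(i,j)$. It thus suffices to reach an exit at cost 0, or any node $\le(i,j)$ at cost $-1$.

We first note that
$$(h,2)\text{ is reachable at cost }0\quad\text{if }h=2\text{ or }X_h\in\Gamma.\tag{3}$$
For $h=2$, pair $\pi$ with $\rho$. Otherwise delete $X_2\cdots X_{h-1}$ at cost 1, and pair $X_h$ with $\rho$ at cost $-1$.

Let $k\le i$ be maximal such that $X_1\cdots X_k$ has only legal adjacent pairs and no second $\alpha$. Then $k\ge2$. Only $\tau$ can legally precede $\alpha$. Hence, if $X_k\ne\tau$, the node $(k,2)$ is an exit, and (3) completes the proof. We may therefore assume that
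$$X_1\cdots X_k=\alpha\pi\hat z\tau,\qquad z\in L .$$

Let $l\le j$ be maximal such that $Y_1\cdots Y_l$ has only legal adjacent pairs and no $\eta$. Then $l\ge2$, and this string is a prefix of $\alpha\rho\beta\kappa_1\cdots\kappa_{d-1}\theta$ for some positive multiple $d$ of $K$. Only $\theta$ can legally precede $\eta$. Hence, if $Y_l\ne\theta$, every node $(i',l)$ with $i'\le i$ is an exit.

Take any source $X_h$ in $\hat z$; there is at least one. Reach $(h-1,2)$ at cost 0 by (3). Continue with substitutions, pairing $X_{h+r}$ with $Y_{3+r}$ for $r=0,1,\dots$, and stop as soon as the path is in row $k$ or column $l$. There are three cases.

1. It stops in row $k$. The last substitution pairs $\tau$ with some $\kappa_r$ or with $\theta$, and the earlier ones cost 0. The total is $-1$.
2. It stops before row $k$, and $Y_l\ne\theta$. It has reached an exit at cost 0.
3. It stops before row $k$, and $Y_l=\theta$. Then $X_{h+d}$ lies in $\hat z$, and the total is $-1$ unless $X_{h+d}$ is a target.

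We are done unless every source falls under case 3 with $X_{h+d}$ a target. But then $(z,d)$ is a certificate, contrary to assumption. □

LEMMA 3. *If $X$ is not certified, some optimal path begins with the first match.*

PROOF. Take an optimal path which begins with a gap. We treat a deletion. The case of an insertion is identical, because the bound of Lemma 2 has the same form in both strings.

Merge consecutive deletions, which does not increase the cost. If the second arc is an insertion ending at $(i,j)$, the first two arcs cost $2+\varphi(i,j)$. The first match followed by at most two gaps reaches this node more cheaply. So the second arc is a substitution into some node $(i,1)$, $i\ge2$, and the cost up to this node is at least $1-2\sigma$.

The first match and one deletion reach $(i,1)$ at cost $1-2\sigma+f^2(X_i,X_{i+1})$. This proves the lemma unless $X_iX_{i+1}=\alpha\omega$. In that case consider the third arc.

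It is not a substitution, since $\bar s(\omega,\rho)=\bar s(\omega,\pi)=5$. If it is a deletion, the first match and a single deletion reach its endpoint at no greater cost. If it is an insertion ending at $(i,j)$, the first three arcs cost at least
$$(1-2\sigma)+1+f^2(Y_j,Y_{j+1})=-2\sigma+1+\varphi(i,j).$$
By Lemma 2, a path beginning with the first match reaches $(i,j)$ at no greater cost. □

### 4.3. Continuations with a Certificate

LEMMA 4. *If $(z,d)$ is a certificate, no optimal path for $(X(z),Y(d))$ begins with the first match.*

PROOF. Let $m,n$ be the two lengths. Delete $X_1\cdots X_{m-2}$, match the second $\alpha$ with $Y_1$, insert $Y_2\cdots Y_{n-1}$, and match the letters $\omega$. This path costs $2-4\sigma$.

Suppose an optimal path begins with the first match. The only other match available to it is that of the letters $\omega$. Every substitution of cost $-1$ uses one of $\rho,\theta,\tau$, and each of these occurs once. Without the second match the cost would be at least $-2\sigma-3>2-4\sigma$. The path therefore contains a subpath $P$ from $(1,1)$ to $(m-1,n-1)$, and its cost is that of $P$ minus $4\sigma$. We show that $P$ costs at least 3, a contradiction.

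Every gap of $P$ opens at a legal pair and so costs at least 1. The letters $X_{m-1}=\alpha$ and $Y_{n-1}=\eta$ could be substituted in $P$ only at cost 5. Thus $P$ contains a deletion ending in row $m-1$, of cost 2, and an insertion ending in column $n-1$, of cost 1. No substitution of $P$ comes after either of them.

Call a maximal sequence of consecutive substitutions in $P$ a *run*. Suppose a run uses $\rho$, necessarily in its first arc. If it continues, it pairs $\beta$ with a source, and by (2) all its remaining arcs cost 0. Such a run costs 0 if it starts at $(1,1)$, and $-1$ otherwise.

In a run which does not use $\rho$, an arc of negative cost uses $\theta$ or $\tau$. That arc ends the run, since the next letter is $\eta$ or $\alpha$. So this run also costs at least $-1$.

Consequently every run of negative cost is immediately preceded by a gap which pays for it. These gaps are distinct from one another and from the two gaps counted above. Hence $P$ costs at least 3. □

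LEMMA 5. *Let $x$ be a nonempty prefix of a string $\alpha\pi\hat z$, and $y$ a nonempty prefix of some $Y(d)$. Every optimal path for $(x,y)$ begins with the first match.*

PROOF. No other match is available. A path without it costs at least $-3$, as above. The first match followed by at most two gaps costs at most $2-2\sigma<-3$. □

### 4.4. Complexity Analysis

THEOREM 1. *For the alphabet and costs of §4.1, deciding whether $(x,y)$ is a forecast horizon is:*

*(a) $\Pi_1$-complete, and hence undecidable, if all continuations are admissible;*

*(b) PSPACE-complete if $y$ is known to be the entire second string;*

*(c) coNP-complete if the input includes an integer $\ell\ge\max(|x|,|y|)$ in unary, and both strings are known to have length at most $\ell$.*

PROOF. We begin with the lower bounds. Given $\xi$, let $x=\alpha\pi\widehat{z^\xi}$, and let $y$ be $\alpha\rho$ or some $Y(d)$. The empty continuation is admissible in all three cases. By Lemma 5, $(x,y)$ is therefore a forecast horizon exactly when the first match is safe.

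If $\mathcal M$ does not accept $\xi$, no extension of $x$ is certified, by Lemma 1(a). The first match is then safe by Lemma 3. If $\mathcal M$ accepts $\xi$, Lemma 4 shows that it is not safe, provided that $(X(z),Y(KN))$ is admissible for one of the certificates of Lemma 1(b).

For (a), take $y=\alpha\rho$ and inputs $\xi$ for the first program of $\mathcal M$. For (b), use the second program and $y=Y(KN)$, where $N$ is a sufficiently large polynomial in $|\xi|$. For (c), use the third program, $y=\alpha\rho$ and $\ell=KN(T+2)+5$, where $N$ and $T$ are polynomial bounds on the width and time. The proviso holds in each case. We have thus reduced the complement of the corresponding complete set to our problem in polynomial time.

For the upper bounds, note that there are $|x|+|y|+1$ initial edits. A pair fails to be a forecast horizon exactly when each of them is refuted by some admissible continuation. A given continuation is checked by shortest path computations. This places (a) in $\Pi_1$ and (c) in coNP.

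For (b), fix an initial edit and generate $X$ letter by letter, guessing the letters after $x$. In the current row $i$, store two numbers for each column $j$: the distance to $(i,j)$, and the minimum over $l<i$ of the distance to $(l,j)$ plus $f^1(X_l,X_{l+1})$. Store them once for all paths, and once for the paths which begin with the given edit. Each row follows from the previous one, with one letter of look-ahead.

All finite entries are integers of absolute value $O(|y|)$. Indeed, a path has at most $|y|$ substitutions, and a reachable node is reachable by at most three arcs. A refutation can thus be found in nondeterministic polynomial space, which equals PSPACE (Savitch 1970). □

A planner might settle for a procedure which announces a horizon some time after the minimal one. No such procedure exists either.

COROLLARY 1. *For the costs of §4.1, with all continuations admissible, consider any algorithm which reads two streams and announces only true forecast horizons. There are computable streams with a finite minimal forecast horizon on which it never makes an announcement.*

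PROOF. Given $\xi$, let $z$ encode the first step for $\xi$, with the blanks continued forever. Use the streams $\alpha\pi\hat z$ and $\alpha\rho\beta\kappa_1\kappa_2\cdots$.

If $\mathcal M$ accepts $\xi$, every pair of prefixes extends to a pair as in Lemma 4: take $N$ large in Lemma 1(b). By Lemmas 4 and 5, no stage is a forecast horizon. If $\mathcal M$ does not accept $\xi$, stage $|z^\xi|+2$ is a forecast horizon. An algorithm which made an announcement in all the latter cases would recognize the complement of a complete recursively enumerable set, which is impossible. □

REMARK 1. Divide the original costs of §4.1 by $\sigma$ and let $\sigma\to\infty$. They converge to the costs with $f^1=f^2=0$, $g(k)=k$ and mismatch cost 2. For these, Proposition 1 decides the question by comparing two letters. An arbitrarily small perturbation thus makes a trivial detection problem undecidable.

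## 5. Models with Affine Gap Costs and Finite-state Sources

We now let a match cost 0, any other substitution $\mu$, and a gap of length $k$ cost $G+\sigma k$. All three parameters are positive integers. The strings are known to belong to regular languages $L_1$ and $L_2$, so the admissible pairs are the extensions of $(x,y)$ in $L_1\times L_2$.

THEOREM 2. *If $\mu\le2\sigma$, there are fixed regular languages $L_1,L_2$ over a four-letter alphabet for which deciding whether $(x,y)$ is a forecast horizon is $\Pi_1$-complete.*

PROOF. Membership in $\Pi_1$ follows as before. Use the letters $\mathtt 0,\mathtt 1,\mathtt a,\mathtt b$. Fix $k\ge3$ with $(k-1)\mu>G$, and let $B=k+2$. Let $\psi$ replace each letter of $\{0,1\}^2$ by a block of length $B$, consisting of

- $\mathtt a^{k-1}$ for a source and $\mathtt 0^{k-1}$ otherwise, followed by
- $\mathtt{000}$ for a target and $\mathtt{0a0}$ otherwise.

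Let $L_1$ and $L_2$ consist of the strings
$$X=\mathtt 0^{2k}\,\psi(z)\,\mathtt 1\,\mathtt b^k\,\mathtt 0^t\qquad(z\in L,\ t\ge0,\ t\equiv2k+1 \bmod B),$$
$$Y=\mathtt b^k\,\mathtt a^{k-1}\,\mathtt 1^{Bd+1}\,\mathtt a\qquad(d\text{ a positive multiple of }K),$$
respectively. Both languages are regular, and $t\equiv|Y| \bmod B$.

Put $\nu=2\sigma-\mu\ge0$. Counting matches among the substitutions, the cost of a path minus $\sigma(|X|+|Y|)$ is
$$G\cdot\#\text{gaps}-\mu\cdot\#\text{matches}-\nu\cdot\#\text{substitutions}.\tag{4}$$

*Paths which match $Y_1$.* Such a path has a gap before this match. It also has one after it, because $t+r\ne|Y|$ for $1\le r\le k$. It has at most $k$ matches and at most $\min(|Y|,k+t)$ substitutions. Hence (4) is at least
$$V=2G-k\mu-\nu\min(|Y|,k+t).$$
This value is attained by deleting everything before the first $\mathtt b$, substituting until one string is exhausted, and finishing with one gap.

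*Paths which do not match $Y_1$.* The letter $X_1=\mathtt 0$ does not occur in $Y$, so it is not matched either. The two exchanges in the proof of Proposition 1 then apply: the first trades one mismatch for another, and the second is valid because $\mu\le2\sigma$. Such a path can therefore be made to begin with a substitution at no extra cost.

*Suppose $(z,d)$ is not a certificate.* Let $z_h$ be a source violating (2). Begin with a substitution and delete $k+B(h-1)$ letters. Then substitute until one string is exhausted, and finish with at most one gap.

This path matches the factor $\mathtt a^{k-1}$ of $Y$ with the start of block $h$. If $h+d\le|z|$, it also matches the last letter of $Y$ in block $h+d$. Otherwise it matches the $\mathtt 1$ of $X$. It has at least $\min(|Y|,k+t)$ substitutions, so (4) is at most $V$. Hence some optimal path does not match $Y_1$, and some optimal path begins with a substitution.

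*Suppose $(z,d)$ is a certificate, and take $t=|Y|$.* Assume that an optimal path begins with a substitution. It has at most $|Y|$ substitutions, so comparison with $V$ gives
$$G\cdot\#\text{gaps}-\mu\cdot\#\text{matches}\le2G-k\mu.\tag{5}$$
There is at least one gap, since $|X|>|Y|$. As $(k-1)\mu>G$, there are at least two matches.

At most one match uses a letter of $Y$ after position $2k-1$, because $X$ has a single $\mathtt 1$ and no $\mathtt a$ after it. So some match uses one of the first $2k-1$ letters of $Y$. Any such match is preceded by a gap, since $X$ begins with $\mathtt 0^{2k}$. Every match is followed by a gap, since $X$ ends with $\mathtt 0^{|Y|}$. There are thus at least two gaps, and by (5) at least $k$ matches.

At most $k-1$ letters $\mathtt b$ can be matched, as $Y_1$ is already used. Matching a $\mathtt b$ excludes matching any other letter, by the order of the letters in the two strings. The matches therefore use the whole factor $\mathtt a^{k-1}$ of $Y$ and exactly one later letter.

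By (5) there are exactly two gaps, one before all the matches and one after them. All the matches consequently lie on one diagonal. Since $k-1\ge2$, the factor $\mathtt a^{k-1}$ is matched with the start of the block of a source $z_h$. The last match shows that $h+d>|z|$ or that $z_{h+d}$ is not a target. This contradicts (2).

For this pair, then, every optimal path matches $Y_1$. As $G>0$, its first arc is a single deletion which includes the $\mathtt 1$ of $X$.

Finally, given $\xi$, take $x=\mathtt 0^{2k}\psi(z^\xi)$ and $y=\mathtt b$. Since $\psi$ is injective, every admissible $X$ encodes a word beginning with $z^\xi$. If $\mathcal M$ does not accept $\xi$, no admissible pair encodes a certificate, and the initial substitution is safe. If $\mathcal M$ accepts $\xi$, Lemma 1(b) gives an admissible pair all of whose optimal paths begin with a deletion longer than $x$. No initial edit is then safe. □

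REMARK 2. Theorem 2 includes the Levenshtein costs $\mu=\sigma$ with an arbitrarily small relative opening charge $G/\sigma$. The proof uses $G>0$ to keep the matches on one diagonal. We leave open the cases $G=0$ and $\mu>2\sigma$.
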